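# A Short Proof of a Corrected Optimality Condition for Mutual Information Based Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Sun and Nikolaev (2016, Theorem 4). That theorem characterizes the control groups of a fixed size that minimize the mutual information (MI) between a binary treatment and a binned covariate, by an inequality containing a constant $A\approx-0.47$. As printed, it is false: both implications fail on a two-bin instance, and no other constant repairs it. The same inequality is shown to be necessary and sufficient, for every instance, once the constant is replaced by an explicit offset that depends on the bin counts. The proof uses one integral and the classical rule that a cheapest set of $N$ items consists of the $N$ cheapest items. The printed condition, with $A=-0.47$, is also proved correct when the control group is at least as large as the treatment group and no bin holds more than 11 treated units. The bound 11 cannot be raised.

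**Keywords:** Matching, Mutual Information, Optimality Conditions, Resource Allocation, Apportionment

## 1. Introduction

An observational study of a treatment needs a group of untreated units that resemble the treated ones. Sun and Nikolaev (2016) propose to select this group so that the covariates carry as little information as possible about the treatment indicator. Their algorithms rest on their Theorem 4, which reduces the minimization of this nonlinear objective to a comparison between pairs of covariate bins.

The published argument consists of two lemmas on adding a single unit, a numerical study of contour lines, and a repeated exchange of units. The numerical step treats an approximation as exact, and the resulting statement is false. It therefore has no proof as printed. This paper proves a corrected statement with the same generality.

First, the paper shows that the condition becomes exact when the constant $A$ is replaced by a mean value $A(s,t)$ determined by the bin counts (Theorem 2). The result covers both implications, all group sizes and bin capacities, ties, and bins without treated units. Its proof needs no auxiliary lemma, numerical estimate or cited result.

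Second, the paper examines what remains of the constant. For positive counts, $A(s,t)$ lies within $0.03$ of $-0.47$. The printed condition is exact if the control group is no smaller than the treatment group and every bin has at most 11 treated units (Theorem 5). Neither hypothesis can be dropped. In general, even a constant chosen separately for each instance fails.

Section 2 reviews the earlier work. Section 3 states the problem and gives a counterexample to the printed condition. Section 4 proves the optimality conditions. Section 5 establishes the limits of a constant offset. Sections 6 and 7 discuss the scope of the results and conclude.

## 2. Matching as Resource Allocation

The MI formulation of matching is due to Sun and Nikolaev (2016). They also compute the exact effect of adding one unit, which is the function $f$ in (5) below. No other proof of their optimality condition, and no earlier correction, is known to the present author.

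The combinatorial idea used here is classical, and no novelty is claimed for it. Minimizing a separable convex function of integers with a fixed sum by comparing marginal costs goes back to Gross (1956) and Fox (1966); see also Ibaraki and Katoh (1988). Gaffke and Pukelsheim (2008) develop this approach for the apportionment of parliamentary seats. The closest formulation is that of Niemeyer and Niemeyer (2008, Theorem 6.2). For the problem without capacities, they prove the pairwise criterion by bounding sums of increments, and then deduce that selecting the smallest increments is optimal. The present proof starts from the selection rule. Since each increment is attached to an actual control unit, capacities need no separate treatment.

In the language of apportionment, the printed condition is the min-max inequality of a linear divisor method (Balinski and Young, 1982). Entropy objectives are known to lead to nonlinear divisors, given by means of consecutive integers (Agnew, 2008; Lauwers and Van Puyenbroeck, 2008; Charman, 2017). The quantity $s-A(s,t)$ below is a mean of this kind, which also depends on the number $t$ of treated units. Appendix A bounds it by the standard comparison argument for quasi-arithmetic means (Hardy et al., 1934, Chapter III; Shisha and Cargo, 1964), written out in full.

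## 3. Problem Definition

This section fixes the notation, states the printed condition, and tests it on a small instance.

### 3.1 The Nonlinear Integer Optimization Problem

A nonempty treatment group $\mathcal T$ and a control pool $\mathcal C$ are distributed over a finite set $B$ of bins. The bins may be the levels of one covariate or the joint levels of several. A *control group* is a subset $\mathcal S\subseteq\mathcal C$ of a prescribed size $N$. Let $T_b$, $C_b$ and $S_b$ count the units of $\mathcal T$, $\mathcal C$ and $\mathcal S$ in bin $b$. Sun and Nikolaev assume $|\mathcal C|>|\mathcal T|$. The proofs below do not need this, but all the counterexamples satisfy it.

Let $I(\mathcal S)$ be the MI between the treatment indicator and the bin of a unit drawn uniformly from $\mathcal S\cup\mathcal T$. A control group is *optimal* if it minimizes $I$ among the groups of size $N$. With $n=N+|\mathcal T|$, natural logarithms and $0\log0=0$, the definition of MI gives

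$$
n\,I(\mathcal S)=n\log n-N\log N-|\mathcal T|\log|\mathcal T|+F(\mathcal S),
$$

where

$$
F(\mathcal S)=\sum_{b\in B}\Big[S_b\log S_b+T_b\log T_b-(S_b+T_b)\log(S_b+T_b)\Big].\tag{1}
$$

Thus, a group is optimal exactly when it minimizes $F$.

### 3.2 Motivating the Correction

Theorem 4 of Sun and Nikolaev (2016) asserts that, for a constant $A\approx-0.47$, optimality is equivalent to

$$
\frac{S_{b_1}-1-A}{T_{b_1}}\le\frac{S_{b_2}-A}{T_{b_2}}
\qquad\text{whenever } S_{b_1}\ge1 \text{ and } S_{b_2}<C_{b_2}.\tag{2}
$$

As in their paper, a positive number divided by zero is read as $+\infty$. Their statement also allows $S_{b_1}=0$. For $-1<A<0$ this adds no constraint, because the left side is then negative.

**Proposition 1** *With $A=-0.47$, condition (2) is neither necessary nor sufficient for optimality.*

**Proof** Take $(T_b)=(1,4)$, $(C_b)=(3,3)$ and $N=2$. The feasible count vectors are $(1,1)$, $(0,2)$ and $(2,0)$. By (1), their respective values of $e^F$ are

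$$
\frac{64}{3125}<\frac{16}{729}<\frac4{27}.
$$

Hence only $(1,1)$ is optimal. It violates (2) for $b_1=1$, $b_2=2$, because $0.47>1.47/4$. The vector $(0,2)$ satisfies (2), because $1.47/4\le\min\{0.47,\ 2.47/4\}$. ■

## 4. Solution Approaches

This section proves the exact optimality condition and derives sequential selection from it. It then identifies instances on which the printed condition is also exact.

### 4.1 Analysis of the Optimality Condition

For integers $s,t\ge0$, define

$$
w(s,t)=\int_s^{s+1}\log\frac{x}{x+t}\,dx .
$$

For $t\ge1$, the integrand is integrable, continuous and strictly increasing on $(s,s+1)$. It therefore equals its average at exactly one point of this interval. Denote that point by $s-A(s,t)$, so that $-1<A(s,t)<0$. For $t=0$, the integrand vanishes and any point will do; set $A(s,0)=-0.47$. In both cases,

$$
w(s,t)=-\log\Big(1+\frac1{r(s,t)}\Big),\qquad\text{where}\quad r(s,t)=\frac{s-A(s,t)}{t}.\tag{3}
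$$

In particular, $w$ is a strictly increasing function of $r\in(0,+\infty]$.

**Theorem 2** *(Exact Condition for Optimality) In any instance, a control group $\mathcal S$ of size $N$ is optimal if and only if*

$$
\frac{S_{b_1}-1-A(S_{b_1}-1,\,T_{b_1})}{T_{b_1}}\le\frac{S_{b_2}-A(S_{b_2},\,T_{b_2})}{T_{b_2}}
\qquad\text{whenever } S_{b_1}\ge1 \text{ and } S_{b_2}<C_{b_2}.\tag{4}
$$

**Proof** The function $x\log x-(x+t)\log(x+t)$ is an antiderivative of $\log\frac{x}{x+t}$, so (1) becomes

$$
F(\mathcal S)=\sum_{b\in B}\int_0^{S_b}\log\frac{x}{x+T_b}\,dx=\sum_{b\in B}\ \sum_{s=0}^{S_b-1}w(s,T_b).
$$

Number the control units of each bin $b$ as $0,\dots,C_b-1$, listing those of $\mathcal S$ first, and give unit $s$ the cost $w(s,T_b)$. The integrand is nondecreasing, and so are the costs within each bin. By the displayed identity, the value of $F$ on any group is then the least total cost of a group with the same bin counts, and $F(\mathcal S)$ is the cost of $\mathcal S$ itself. Hence $\mathcal S$ is optimal if and only if it is a cheapest $N$-element subset of $\mathcal C$.

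A subset is cheapest among those of its size if and only if none of its members costs more than a nonmember. For $\mathcal S$, this says that $w(S_{b_1}-1,T_{b_1})\le w(S_{b_2},T_{b_2})$ whenever $S_{b_1}\ge1$ and $S_{b_2}<C_{b_2}$. By (3), this is (4). ■

Condition (4) can be checked in rational arithmetic. For $t\ge1$, evaluating the integral gives, with $0^0=1$,

$$
f(s,t):=e^{w(s,t)}=\frac{(s+1)^{s+1}(s+t)^{s+t}}{s^s\,(s+t+1)^{s+t+1}},
\qquad r(s,t)=\frac{f(s,t)}{1-f(s,t)}.\tag{5}
$$

This formula also locates the error in the published argument. Appendix B of Sun and Nikolaev (2016) treats the nearly straight contour lines of $f$ as straight lines through a common point. Their Lemma 3 concludes that $f(s,t)$ and $(s+0.47)/t$ order the pairs $(s,t)$ identically. However, $f(0,1)=1/4<3125/11664=f(1,4)$, whereas $0.47>1.47/4$.

### 4.2 Sequential Selection

The corrected form of Theorem 7 of Sun and Nikolaev (2016) follows at once.

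**Corollary 3** *Let $\mathcal S$ be an optimal group of size $N$. If $N<|\mathcal C|$, adding a unit from a bin that minimizes $r(S_b,T_b)$ subject to $S_b<C_b$ gives an optimal group of size $N+1$. If $N\ge1$, removing a unit from a bin that maximizes $r(S_b-1,T_b)$ subject to $S_b\ge1$ gives an optimal group of size $N-1$.*

**Proof** The costs in the proof of Theorem 2 do not depend on $N$. In terms of bin counts, the two operations add a cheapest nonmember and remove a most expensive member, respectively. After either operation, it is still true that no member costs more than a nonmember. ■

Consequently, their sequential algorithm for joint bins (Algorithm 3) becomes exact when it ranks the bins by $r(S_b,T_b)$.

### 4.3 Optimality with a Constant Offset

The next lemma explains why the value $-0.47$ fits well numerically.

**Lemma 4** *For integers $s\ge0$ and $t\ge1$, one has $A(s,t)>-\frac12$, and $A(s,t)$ is strictly decreasing in each argument. Moreover, $A(0,1)=-\frac13$ and $A(1,1)=-\frac5{11}$. In particular,*

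$$
-\tfrac12<A(s,t)\le-\tfrac5{11}\qquad\text{for all } s,t\ge1 .
$$

**Proof** The calculation is given in Appendix A. ■

These bounds are tight enough to recover the printed statement when the bins are small.

**Theorem 5** *Suppose that $N\ge|\mathcal T|$ and that $T_b\le11$ for every bin. Then a control group of size $N$ is optimal if and only if it satisfies (2) with $A=-0.47$.*

**Proof** Number the units as in the proof of Theorem 2. Give unit $s$ of a bin with $t$ treated units two indices, $r(s,t)$ and $\tilde r(s,t)=(s+0.47)/t$. Conditions (4) and (2) say that no selected unit has a larger index than an unselected one, for $r$ and $\tilde r$ respectively.

Call a unit *low* if $s<t$. Both indices are below 1 for low units and above 1 for all other units. There are at most $|\mathcal T|\le N$ low units. A group satisfying either condition contains all of them, since an unselected low unit would force all $N$ selected units to be low as well. It therefore suffices to show that the two indices compare any two of the remaining units in the same way, ties included.

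Let these units correspond to $(s_1,t_1)$ and $(s_2,t_2)$, with $t_1\le t_2$. The claim is clear if $t_1=0$, since each index is infinite exactly when $t=0$. It is also clear if $t_1=t_2\ge1$, since both indices increase strictly with $s$.

Assume then that $1\le t_1<t_2\le11$. Because $s_i\ge t_i\ge1$, Lemma 4 gives $\varepsilon_i:=\frac12+A(s_i,t_i)\in(0,\frac1{22}]$. Set $D=(s_1+\frac12)t_2-(s_2+\frac12)t_1$, which is an integer multiple of $\frac12$. Then

$$
\begin{aligned}
t_1t_2\,[\,r(s_1,t_1)-r(s_2,t_2)\,]&=D-(\varepsilon_1t_2-\varepsilon_2t_1),\\
t_1t_2\,[\,\tilde r(s_1,t_1)-\tilde r(s_2,t_2)\,]&=D-0.03\,(t_2-t_1).
\end{aligned}
$$

Both $\varepsilon_1t_2$ and $\varepsilon_2t_1$ lie in $(0,\frac12]$, and $t_2-t_1\le10$. Thus each quantity subtracted from $D$ has absolute value less than $\frac12$. If $D\ne0$, both right sides have the sign of $D$. If $D=0$, then $s_1<s_2$, so $\varepsilon_1>\varepsilon_2$ by Lemma 4, and both right sides are negative.

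Hence (2) and (4) are equivalent, and Theorem 2 completes the proof. ■

## 5. Analyses of Small Instances

This section shows that the offset in Theorem 2 must vary and that the bound 11 in Theorem 5 is sharp. All the calculations are exact.

### 5.1 Failure of Every Constant

One might suspect that Proposition 1 only reflects the rounding of $A$ to two decimals. The next result rules this out.

**Proposition 6** *There is an instance with an optimal control group that violates (2) for every real number $A$.*

**Proof** Take $(T_b)=(1,4,18)$, $(C_b)=(1,16,7)$, $N=9$ and $(S_b)=(1,1,7)$. Only bin 2 has unselected units. By Lemma 4,

$$
r(0,1)=\tfrac13,\qquad r(0,4)<\tfrac18,\qquad r(6,18)<\tfrac{13}{36},\qquad r(1,4)>\tfrac4{11}.
$$

The first three values are below $\frac4{11}$, so the group is optimal by Theorem 2.

For $b_1=1$ and $b_2=2$, condition (2) requires $-A\le(1-A)/4$, that is, $A\ge-\frac13$. For $b_1=3$ and $b_2=2$, it requires $(6-A)/18\le(1-A)/4$, that is, $A\le-\frac37$. These requirements are incompatible. ■

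### 5.2 Sharpness of the Bin Size Bound

Proposition 1 shows that the hypothesis $N\ge|\mathcal T|$ cannot be dropped from Theorem 5. The bound on $T_b$ is needed even when the two groups have equal sizes.

**Proposition 7** *There is an instance with $N=|\mathcal T|$ and $\max_bT_b=12$ in which (2), with $A=-0.47$, is neither necessary nor sufficient for optimality.*

**Proof** Take $(T_b)=(1,12,7)$, $(C_b)=(2,18,1)$ and $N=20$. Exactly one control unit is left out. Conditions (4) and (2) require it to have the largest index $r$ and $\tilde r$, respectively. Both indices of the unit in bin 3 are below 1. For the last units of bins 2 and 1, Lemma 4 gives

$$
r(17,12)>\frac{17+\frac5{11}}{12}=\frac{16}{11}=r(1,1),
\qquad\text{whereas}\qquad
\tilde r(17,12)=\frac{17.47}{12}<1.47=\tilde r(1,1).
$$

Thus only $(2,17,1)$ is optimal, while only $(1,18,1)$ satisfies (2). ■

## 6. Limitations and Future Research Directions

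First, condition (4) is not linear in the counts $S_b$, as (2) is. The integer programs built on (2) therefore do not inherit its guarantee. An exact linear objective is available in other variables: by the proof of Theorem 2, one may minimize the total cost of $N$ selected units.

Second, the results concern a single partition into bins, as does the original Theorem 4. They do not address the minimization of a sum of marginal MI values over several covariates, or the complexity of that problem.

Finally, the counterexamples concern exact optimality. They do not show that the treatment effect estimates reported by Sun and Nikolaev (2016) would change materially. This question is left to computational study.

## 7. Conclusion

For a fixed group size and a single partition into bins, minimizing MI amounts to choosing the cheapest control units under explicit costs. This observation proves the optimality condition of Sun and Nikolaev for all instances, provided their constant is replaced by the mean value $A(s,t)$. No constant serves in general, but $-0.47$ does when $N\ge|\mathcal T|$ and each bin holds at most 11 treated units.

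## Appendix A. Proof of Lemma 4

Fix $s\ge0$ and $t\ge1$. Put $a=-A(s,t)$ and $g(u)=\log\frac{s+u}{s+t+u}$ for $0<u<1$. By definition, $g(a)=\int_0^1g(u)\,du$. The derivative

$$
g'(u)=\frac{t}{(s+u)(s+t+u)}
$$

is positive and strictly decreasing, so $g$ is strictly increasing and strictly concave. Jensen's inequality gives $g(a)<g(\frac12)$, and hence $a<\frac12$.

Next, let $\hat s\ge s$ and $\hat t\ge t$, with at least one inequality strict, and define $\hat a$ and $\hat g$ accordingly. The ratio

$$
\frac{\hat g'(u)}{g'(u)}=\frac{\hat t}{t}\cdot\frac{s+u}{\hat s+u}\cdot\frac{s+t+u}{\hat s+\hat t+u}
$$

is strictly increasing in $u$. Let $k$ be its value at $u=a$. The derivative of $\hat g-kg$ is negative on $(0,a)$ and positive on $(a,1)$, so this function has a strict minimum at $a$. Therefore,

$$
\hat g(\hat a)-k\,g(a)=\int_0^1\big(\hat g(u)-k\,g(u)\big)\,du>\hat g(a)-k\,g(a).
$$

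It follows that $\hat a>a$, that is, $A(\hat s,\hat t)<A(s,t)$.

Finally, (5) gives $f(0,1)=\frac14$ and $f(1,1)=\frac{16}{27}$. Hence $r(0,1)=\frac13$ and $r(1,1)=\frac{16}{11}$, so $A(0,1)=-\frac13$ and $A(1,1)=-\frac5{11}$. ■

## Appendix B. List of Notation

$\mathcal T,\mathcal C,\mathcal S$: Treatment group, control pool and selected control group.

$T_b,C_b,S_b$: Their numbers of units in bin $b\in B$.

$N$: Prescribed size of $\mathcal S$.

$I$, $F$: Mutual information, and the equivalent objective (1).

$w(s,t)$, $f(s,t)$: Change in $F$ from adding a control unit to a bin with $s$ selected and $t$ treated units, and its exponential.

$A$, $A(s,t)$: Constant offset in (2), and exact offset in (4).

$r(s,t)$, $\tilde r(s,t)$: Exact index $(s-A(s,t))/t$, and printed index $(s+0.47)/t$.

## References

Robert A. Agnew. Optimal congressional apportionment. *American Mathematical Monthly*, 115(4):297–303, 2008.

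Michel L. Balinski and H. Peyton Young. *Fair Representation: Meeting the Ideal of One Man, One Vote*. Yale University Press, 1982.

A. E. Charman. The census and the second law: An entropic approach to optimal apportionment for the U.S. House of Representatives. arXiv:1712.09440, 2017.

Bennett Fox. Discrete optimization via marginal analysis. *Management Science*, 13(3):210–216, 1966.

Norbert Gaffke and Friedrich Pukelsheim. Vector and matrix apportionment problems and separable convex integer optimization. *Mathematical Methods of Operations Research*, 67:133–159, 2008.

Oliver Gross. A class of discrete-type minimization problems. Research Memorandum RM-1644, RAND Corporation, 1956.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

Toshihide Ibaraki and Naoki Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

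Luc Lauwers and Tom Van Puyenbroeck. Minimally disproportional representation: Generalized entropy and Stolarsky mean-divisor methods of apportionment. Discussion paper, Center for Economic Studies, KU Leuven, 2008.

Horst F. Niemeyer and Alice C. Niemeyer. Apportionment methods. *Mathematical Social Sciences*, 56(2):240–253, 2008. Theorem numbering follows arXiv:1510.07528.

O. Shisha and G. T. Cargo. On comparable means. *Pacific Journal of Mathematics*, 14:1053–1058, 1964.

Lei Sun and Alexander G. Nikolaev. Mutual information based matching for causal inference with observational data. *Journal of Machine Learning Research*, 17(199):1–31, 2016.
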